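\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Proof of the Efficiency--Reward Trade-Off\\ in Queues with Dynamic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pricing and admission control let the operator of a single server queue choose an arrival rate $\lambda(q)\in[0,\lmax]$ at each queue length $q$, earning reward at rate $F(\lambda(q))$. Suppose that $\lmax$ exceeds the unit service rate and that $F$ is smooth and concave-like, with $F'(1)>0>F''(1)$. Qu and Varma proved that the least mean queue length compatible with regret $\eps$ is then $\Theta(1/\sqrt{\eps})$. We give a short, self-contained proof of this theorem, including its explicit constants. The lower bound follows from two telescoping sums and treats all concave-like rewards at once. The upper bound follows from a regret identity and one second-order limit. In place of four bounded derivatives, the proof needs only continuity of $F$ and a second-order expansion at the service rate.
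\end{abstract}

\section{Introduction}

A server earns nothing while it is idle, so an operator who wants nearly the best possible reward must tolerate some backlog. With a constant arrival rate, coming within $\eps$ of full utilization requires a mean queue length of order $1/\eps$ \cite{Kingman}. An operator who watches the queue can do better by attracting customers when it is short and discouraging them when it is long. These adjustments have their own cost when the reward is a curved function of the arrival rate.

Qu and Varma \cite{QV} determined the resulting trade-off for an exponential server of rate $1$, arrival rates in $[0,\lmax]$, and a general reward function $F$. They study the least mean queue length $q^\star$ among policies whose reward is within $\eps$ of a fluid benchmark. For $\lmax>1$, they call $F$ \emph{concave-like} if
\begin{equation}\label{eq:cl}
F(1)>pF(x_1)+(1-p)F(x_2)
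\end{equation}
whenever $x_1,x_2\in[0,\lmax]\setminus\{1\}$, $p\in(0,1)$ and $px_1+(1-p)x_2=1$. Such a function need not be concave, and it may touch its tangent at $1$ at other points. Their main result, \cite[Theorem~1]{QV}, is that $q^\star=\Theta(1/\sqrt\eps)$ for smooth concave-like $F$ with $F'(1)>0>F''(1)$. The purpose of this paper is to prove that result more simply.

\subsection{Overview of Main Results and Contributions}

Theorem~\ref{thm:main} below contains \cite[Theorem~1]{QV}, with its constants, under weaker smoothness assumptions. The whole proof is in Section~\ref{sec:proof} and rests on two observations.

For the lower bound, we replace tangents to $F$ by two lines through the point $(1,F(1)+\eps)$. The extra height $\eps$ leaves room to tilt a line by an amount of order $\sqrt\eps$ while keeping it above the whole graph of $F$, even if $F$ is not concave. Because the two lines agree at $1$, detailed balance turns the resulting bound on the reward into an exactly telescoping sum.

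For the upper bound, we keep the policy of \cite{QV} and change its analysis. Subtracting the tangent at $1$ removes all first-order terms exactly. The square root of the stationary distribution is a tent, and what remains of the regret is a sum of asymptotically equal terms, one for each step of the tent. Table~\ref{tab:compare} lists the steps that these observations replace.

\begin{table}[h]
\centering\small
\begin{tabular}{|m{2.9cm}|m{6.6cm}|m{5.2cm}|}
\hline
Step & Proof in \cite{QV} & Proof here\\
\hline\hline
Fluid benchmark & A theorem on the problem of moments & The tangent at $1$\\
\hline
Upper bound & Exact normalization and paired fourth-order expansions & One second-order limit\\
\hline
Lower bound, strictly concave $F$ & Third-order expansions, a separate idle-probability bound, and a linear program & Two telescoping sums\\
\hline
Lower bound, general $F$ & Four cases, auxiliary concave majorants, and a mirrored proposition & The same two sums\\
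\hline
\end{tabular}
\caption{The two proofs of the square-root law.}\label{tab:compare}
\end{table}

The same tools handle the other two regimes of \cite{QV}: small markets, and rewards that are not concave-like. We state those results with their assumptions in Section~\ref{sec:results} and prove them in the appendix. They are not used for Theorem~\ref{thm:main}.

\section{Literature Review}

\textbf{Dynamic Pricing for Queues.}
Kim and Randhawa \cite{KR} showed that dynamic pricing reduces the revenue loss in a system of size $n$ to the scale $n^{1/3}$, and that two prices capture most of this gain. The closest work to ours is \cite{QV}, which allows arbitrary stable policies and non-concave rewards. We take from it the model, the theorem and the policy of Section~\ref{sec:upper}. We also take its idea of splitting the states at a level $j$, with a different linear bound on each part, to control the stationary probability at the split. Our contribution is the choice of lines, which removes concavity and error terms from that argument, together with the shorter analysis of the policy.

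\textbf{Cost--Delay Trade-Offs.}
A square-root lower bound on delay goes back to Berry and Gallager \cite{BG}, in a discrete-time model with strictly convex service cost. Vineeth and Mukherji \cite{VM} obtained bounds of orders $\log(1/\eps)$, $1/\sqrt\eps$ and $1/\eps$ for state-dependent $M/M/1$ queues. They also work with the stationary distribution, but assume monotone policies and concave utilities. Huang and Neely \cite{HN} related backlog in networks to the shape of a dual function near its optimum.

\textbf{Classical Tools.}
The slopes of our lines are approximate supergradients in the sense of convex analysis \cite[Section~23]{Rock}. Passing to the square root of a distribution is the standard way to write Fisher information as a Dirichlet energy. We borrow these viewpoints, but the proofs do not invoke any result about them.

\section{Notation}

We write $\mathbb{Z}_+=\{0,1,2,\dots\}$. Sums run over $\mathbb{Z}_+$ unless a range is shown. Implicit constants, and thresholds for $\eps$ to be small, may depend on $F$ and $\lmax$ but not on the policy.

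\section{Model Description}

A \emph{policy} is a function $\lambda:\mathbb{Z}_+\to[0,\lmax]$. The queue length is the birth--death chain with birth rates $\lambda(i)$ and death rate $1$. The policy is \emph{stable} if $\sum_i\prod_{k<i}\lambda(k)<\infty$. Its stationary distribution $\pi$ is then determined by $\pi_{i+1}=\lambda(i)\pi_i$, that is,
\begin{equation}\label{eq:balance}
\pi_i\bigl(\lambda(i)-1\bigr)=\pi_{i+1}-\pi_i\qquad(i\in\mathbb{Z}_+).
\end{equation}
Let $\bar q$ have distribution $\pi$. For a reward function $F:[0,\lmax]\to\mathbb{R}$, the fluid benchmark is
\begin{equation}\label{eq:fluid}
F^\star=\sup\bigl\{\E[F(X)]:\ X\text{ is a random variable in }[0,\lmax],\ \E[X]\le1\bigr\}.
\end{equation}
The regret of a stable policy and the optimal queue length are
\[
R(\lambda)=F^\star-\sum_i\pi_iF(\lambda(i)),\qquad
q^\star=\inf\bigl\{\E[\bar q]:\ \lambda\text{ is stable and }R(\lambda)\le\eps\bigr\}.
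\]

\begin{assumption}\label{as:cont}
$F$ is continuous on $[0,\lmax]$.
\end{assumption}

\begin{assumption}\label{as:local}
There are $s>0$ and $\kappa>0$ such that, as $x\to1$,
\[
F(x)=F(1)+s(x-1)-\frac{\kappa}{2}(x-1)^2+o\bigl((x-1)^2\bigr).
\]
\end{assumption}

The hypotheses of \cite[Theorem~1]{QV} imply both assumptions, with $s=F'(1)$ and $\kappa=-F''(1)$.

\section{Main Results: Efficiency--Reward Trade-Off}\label{sec:results}

\subsection{Small-Market Control Policies}

If arrivals can never outpace service, the classical scaling persists \cite[Proposition~2]{QV}.

\begin{proposition}\label{prop:small}
Let $\lmax=1$ and let Assumption~\ref{as:cont} hold. If $F$ has a positive left derivative at $1$ and $F(x)<F^\star$ for all $x<1$, then $q^\star=\Omega(1/\eps)$.
\end{proposition}

\subsection{Large-Market Control Policies}

The main theorem concerns concave-like rewards.

\begin{theorem}\label{thm:main}
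Let $\lmax>1$, let Assumptions~\ref{as:cont} and~\ref{as:local} hold, and let $F$ satisfy \eqref{eq:cl}. Then, for all sufficiently small $\eps>0$,
\[
\frac14\sqrt{\frac{\kappa}{\eps}}-\frac12\ \le\ q^\star\ \le\ \sqrt{\frac{7\kappa}{\eps}}.
\]
If $F$ is strictly concave, the factor $\frac14$ can be replaced by $\frac12$.
\end{theorem}

Thus $C_1/\sqrt\eps\le q^\star\le C_2/\sqrt\eps$ for small $\eps$, with $C_1=\sqrt\kappa/5$ and $C_2=\sqrt{7\kappa}$. For strictly concave $F$ we may take $C_1=\sqrt{\kappa/8}$, because $1/\sqrt8<1/2$. This is the full statement of \cite[Theorem~1]{QV}.

When \eqref{eq:cl} fails, the operator can mix two rates at no cost, and the queue is much shorter.

\begin{theorem}\label{thm:log}
Let $\lmax>1$ and let Assumption~\ref{as:cont} hold. Suppose that $F(x)<F^\star$ for all $x<1$ and that $F$ violates \eqref{eq:cl}. Then \eqref{eq:fluid} has an optimal law with two support points $x_2<1<x_1$, and for any such law,
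\[
\log_{\lmax}\frac1\eps-O(1)\ \le\ q^\star\ \le\ \log_{x_1}\frac1\eps+O(1)\qquad\text{as }\eps\to0.
\]
\end{theorem}

This corresponds to \cite[Theorem~2]{QV}, which is displayed there without error terms and proved up to factors $1+o(1)$. Some error term is necessary, since multiplying $F$ by a constant rescales $\eps$.

\section{When $F$ is concave-like}\label{sec:proof}

Throughout this section we assume the hypotheses of Theorem~\ref{thm:main}. Let
\[
D(x)=F(1)+s(x-1)-F(x)
\]
be the gap between $F$ and its tangent at $1$. It is continuous, and $D(x)\sim\frac\kappa2(x-1)^2$ as $x\to1$. Call a side $[0,1)$ or $(1,\lmax]$ \emph{strict} if $D>0$ everywhere on it.

\begin{lemma}\label{lem:gap}
We have $D\ge0$. At least one side is strict, and both are if $F$ is strictly concave. Moreover, $F^\star=F(1)$, and every stable policy satisfies
\begin{equation}\label{eq:regret}
R(\lambda)=s\pi_0+\sum_i\pi_iD(\lambda(i)).
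\end{equation}
\end{lemma}

\begin{proof}
For $x<1<y$, condition \eqref{eq:cl} says that
\[
\frac{D(x)}{1-x}+\frac{D(y)}{y-1}>0.
\]
Letting $y\downarrow1$ or $x\uparrow1$ gives $D\ge0$. The same inequality prevents $D$ from having a zero on both sides. If $F$ is strictly concave, then $D$ is strictly convex and $1$ is its only minimizer.

For $X$ feasible in \eqref{eq:fluid}, we get $\E[F(X)]\le F(1)+s(\E[X]-1)\le F(1)$, with equality for $X\equiv1$. So $F^\star=F(1)$. Finally, average $F(1)-F(x)=D(x)-s(x-1)$ over $x=\lambda(\bar q)$. Since $\E[\lambda(\bar q)-1]=-\pi_0$ by \eqref{eq:balance}, this gives \eqref{eq:regret}.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

Fix a positive integer $m$ with $(1+1/m)^2\le\lmax$. For an integer $B\ge1$, define the tent $u_i=m+\min\{i,2B-i\}$ for $0\le i\le2B$, and set
\[
\lambda(i)=(u_{i+1}/u_i)^2\quad(i<2B),\qquad\lambda(i)=0\quad(i\ge2B).
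\]
This is the policy of \cite{QV}, and its rates lie in $[0,\lmax]$. Its stationary distribution is $\pi_i=u_i^2/Z$ on $\{0,\dots,2B\}$, where
\[
Z=\sum_{i=0}^{2B}u_i^2\ \ge\ B^2+2\sum_{i<B}i^2\ \ge\ \frac23B^3.
\]
By symmetry, $\E[\bar q]=B$. Indexing the states by their height $n=u_i$, identity \eqref{eq:regret} reads
\[
Z\,R(\lambda)=\bigl(s+D(0)\bigr)m^2
+\sum_{n=m}^{m+B-1}n^2D\bigl((1+\tfrac1n)^2\bigr)
+\sum_{n=m+1}^{m+B}n^2D\bigl((1-\tfrac1n)^2\bigr).
\]
Each sum has $B$ terms, and $n^2D\bigl((1\pm\frac1n)^2\bigr)\to2\kappa$ as $n\to\infty$. The right side is therefore $4\kappa B+o(B)$, so
\[
R(\lambda)\le\frac{6\kappa+o(1)}{B^2}\qquad\text{as }B\to\infty.
\]
Taking $B=\lfloor\sqrt{7\kappa/\eps}\rfloor$ gives $R(\lambda)\le(\frac67+o(1))\eps\le\eps$ for small $\eps$. Hence $q^\star\le\sqrt{7\kappa/\eps}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

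The next proposition uses only the balance equations \eqref{eq:balance}. It holds for any $\lmax\ge1$ and any continuous $F$.

\begin{proposition}\label{prop:lines}
Let $\eps>0$ and $0\le a<b$. Suppose that
\begin{equation}\label{eq:lines}
F(x)\le F^\star+\eps+\min\{a(x-1),\,b(x-1)\}\qquad\text{for all }x\in[0,\lmax].
\end{equation}
Then $q^\star\ge\dfrac{b-a}{4\eps}-\dfrac12$.
\end{proposition}

\begin{proof}
Take a stable policy with $R(\lambda)\le\eps$, and fix $j\in\mathbb{Z}_+$. Apply \eqref{eq:lines} with slope $a$ at the states $i<j$ and with slope $b$ at the states $i\ge j$. By \eqref{eq:balance},
\begin{align*}
-2\eps\le\sum_i\pi_i\bigl(F(\lambda(i))-F^\star-\eps\bigr)
&\le a\sum_{i<j}(\pi_{i+1}-\pi_i)+b\sum_{i\ge j}(\pi_{i+1}-\pi_i)\\
&=-a\pi_0-(b-a)\pi_j.
\end{align*}
Thus $\pi_j\le2\eps/(b-a)$ for every $j$. With $T_j=\mathbb{P}(\bar q\ge j)$, it follows that
\[
1=\sum_j\bigl(T_j^2-T_{j+1}^2\bigr)=\sum_j\pi_j(T_j+T_{j+1})\le\frac{2\eps}{b-a}\bigl(2\E[\bar q]+1\bigr).\qedhere
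\]
\end{proof}

It remains to choose the slopes. Put $\delta=\sqrt{\kappa\eps}$. For small $\eps$, we claim that
\begin{equation}\label{eq:tilt}
D(x)+\eps\ge\delta|x-1|\qquad\text{for all $x$ on a strict side.}
\end{equation}
Indeed, $D(x)\ge\frac\kappa4(x-1)^2$ on a fixed open neighborhood of $1$, and there \eqref{eq:tilt} is the AM--GM inequality. The rest of a strict side is compact, so on it $D$ is bounded below by a positive constant, whereas $\delta|x-1|\le\delta\lmax\to0$.

Now set
\[
a=s-\delta\,\mathbf{1}\{(1,\lmax]\text{ is strict}\},\qquad
b=s+\delta\,\mathbf{1}\{[0,1)\text{ is strict}\}.
\]
For small $\eps$ we have $0\le a<b$. Since $F^\star=F(1)$, condition \eqref{eq:lines} is exactly \eqref{eq:tilt} on a strict side, and it is $D+\eps\ge0$ elsewhere. So Proposition~\ref{prop:lines} applies. By Lemma~\ref{lem:gap}, $b-a\ge\delta$, and $b-a=2\delta$ if $F$ is strictly concave. As $\delta/\eps=\sqrt{\kappa/\eps}$, both lower bounds of Theorem~\ref{thm:main} follow. \qed

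\section{Discussion}

\subsection{Nearly Optimal Prices of Capacity}

Condition \eqref{eq:lines} says that $a$ and $b$ are both $\eps$-optimal Lagrange multipliers for the capacity constraint in \eqref{eq:fluid}. Proposition~\ref{prop:lines} therefore bounds the queue length from below by the spread of these multipliers, divided by $\eps$. Curvature at capacity gives a spread of order $\sqrt\eps$. In a small market the spread does not shrink with $\eps$, which accounts for Proposition~\ref{prop:small}.

\subsection{Smoothness of the Reward}

Away from $1$, the proof uses only continuity and \eqref{eq:cl}. In particular, Theorem~\ref{thm:main} covers $F(x)=\sqrt x$, which is studied numerically in \cite{QV} but falls outside the assumptions made there. The constants in Theorem~\ref{thm:main} also depend only on $\kappa$ for every $F$ that it covers, concave or not. The global shape of $F$ enters only through how small $\eps$ must be.

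\section{Conclusion}

The square-root law of Qu and Varma follows from detailed balance and the gap between the reward and its tangent at capacity. Two lines through a slightly raised point give the lower bound, and a term-by-term limit along a tent gives the upper bound. We have not tried to optimize the constants, and we do not revisit the separate lower bound in \cite{QV} for policies with only two rates.

\appendix

\section{The Other Two Regimes}

\subsection{Proof of Proposition~\ref{prop:small}}

Here $F^\star=\max F=F(1)$. The quotient $(F(1)-F(x))/(1-x)$ extends to a positive continuous function on $[0,1]$. Apply Proposition~\ref{prop:lines} with $a=0$ and with $b$ equal to the minimum of this function. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

\textbf{The supporting line.}
Among the lines lying above $F$, let $\ell$ be one that is lowest at $1$, and let $\sigma$ be its slope. Such a line exists because $\max_x\{F(x)-\sigma(x-1)\}$ is continuous in $\sigma$ and tends to infinity with $|\sigma|$. The contact set $K=\{x:\ell(x)=F(x)\}$ is compact and nonempty.

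The set $K$ cannot lie strictly on one side of $1$. Otherwise, a small rotation of $\ell$ about a point between $K$ and $1$ would keep it above $F$ and lower $\ell(1)$. Also, if $1\in K$, then any pair violating \eqref{eq:cl} lies in $K$. In either event $K$ contains points $x_2<1<x_1$, and the law on these points with mean $1$ has reward $\ell(1)$.

If $\sigma\le0$, then $F\le F(x_2)$ on $[x_2,\lmax]$. So $\max F$, which is at least $F^\star$, would be attained below $1$, contrary to the hypothesis. Hence $\sigma>0$, and $\E[F(X)]\le\E[\ell(X)]\le\ell(1)$ for every feasible $X$. It follows that $F^\star=\ell(1)$, that the two-point law is optimal, and that every optimal law is supported on $K$. Exactly as in \eqref{eq:regret},
\begin{equation}\label{eq:regret2}
R(\lambda)=\sigma\pi_0+\sum_i\pi_i(\ell-F)(\lambda(i)).
\end{equation}
Assume from now on that $\eps\le\sigma$.

\textbf{Upper bound.}
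Let $x_2<1<x_1$ be the support points of any optimal two-point law. As in \cite{QV}, use rate $x_1$ at the states below a threshold $\tau$ and rate $x_2$ at all other states. Take $\tau=\lceil\log_{x_1}(\sigma/\eps)\rceil$. The sum in \eqref{eq:regret2} vanishes, so $R(\lambda)=\sigma\pi_\tau x_1^{-\tau}\le\eps$. Since $\pi_{\tau+k}\le x_2^k$, we get
\[
\E[\bar q]\le\tau+\sum_{k\ge1}kx_2^k=\tau+O(1).
\]

\textbf{Lower bound.}
Let $n=\lfloor\log_{\lmax}(\sigma/\eps)\rfloor$. If $R(\lambda)\le\eps$, then \eqref{eq:regret2} gives $\pi_0\le\eps/\sigma\le\lmax^{-n}$, so $\pi_i\le\lmax^{\,i-n}$ for all $i$. Therefore
\[
n-\E[\bar q]\le\sum_{i<n}(n-i)\pi_i\le\sum_{k\ge1}k\lmax^{-k}=O(1).
\]
Together with the upper bound, this proves the theorem. \qed

\end{document}
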